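# A Short Proof of the Recursive Lyapunov Criterion for Semistability

Claude

*Autonomous unpublished manuscript*

***Abstract*— A short proof is given of Hui's theorem that a discrete-time linear system is semistable if and only if, for every weakly semiobservable nonnegative-definite weight, a recursive Lyapunov equation has a bounded, nondecreasing, positive-definite solution obeying a null space condition. Necessity and nonuniqueness come from one explicit family of solutions. Sufficiency comes from evaluating the equation on a single vector, and needs only one bounded nonnegative-definite solution for one such weight. The accompanying representation formula is proved under the hypothesis, which cannot be dropped, that the recursion extends one step backward to a nonnegative-definite matrix. For a fixed semistable matrix, we also compute the optimal values of the associated trace minimization problems.**

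## I. Introduction

A linear iteration for distributed averaging must converge to a limit that depends on its initial state [2]. The relevant stability notion is therefore semistability. In his study of the optimal finite-time distributed linear averaging (OFTDLA) problem, Hui [1, Thm. 4.1] characterized semistability by a recursive Lyapunov equation. This is the main theorem of [1], and the optimization problems there are derived from it. Its proof uses five lemmas, the group inverse, an invariant set argument, and a semistability criterion from [4].

Several related criteria are known. Algebraic Lyapunov equations for semistability appear in [3] and [5] in continuous time and in [4] in discrete time. In [6], exponential semistability of switched systems is reduced to output stability. The seminorm Lyapunov theorem [7, Thm. 3.1] characterizes convergence to an invariant subspace by an algebraic equation whose solution and forcing term both have exactly that subspace as null space. Its proof passes through seminorm contractions and an induction on generalized eigenvectors. In Hui's theorem the equation is recursive, the solution is definite, and the forcing term may have a larger null space.

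In this paper we prove Hui's theorem from the Jordan form alone. There are two simplifications. First, we do not build the solution upward from a singular matrix. We start at a fixed point of the recursion and subtract a multiple of a homogeneous solution, which gives all the required properties, including nonuniqueness, at once. Second, an offending eigenvalue and a Jordan block at $1$ are excluded by the same inequality, so no separate analysis of null spaces, Lyapunov stability, or invariant sets is needed.

The ingredients are classical. The fixed point, a Gramian plus a term on the equilibria, already occurs in [1, eq. (35)] and belongs to the approach of [3], [4]. Testing a Lyapunov equation on eigenvectors is in the tradition of Stein [8] and Hautus [9], and a Hautus-type condition for semistability is used in [5]. What we contribute is the short route to the whole theorem. No result of these papers is assumed.

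Section II fixes the definitions. Sections III and IV contain the proof. Section V treats the trace minimization problems of [1], and Section VI concludes.

## II. Problem Formulation

We write $\mathcal N(\cdot)$ for the null space, $(\cdot)^{\mathrm T}$ for the transpose, and $(\cdot)^*$ for the conjugate transpose. The notation $X\ge0$ (resp., $X>0$) means that $X$ is real, symmetric, and nonnegative (resp., positive) definite.

Consider the iteration $x(t+1)=Wx(t)$ with $W\in\mathbb R^{q\times q}$. Let $R\ge0$ be a weight, denoted $\tilde R$ in [1], and put

$$B\triangleq I-W,\qquad F\triangleq B^{\mathrm T}RB.$$

The recursive Lyapunov equation is

$$P_{k+1}=W^{\mathrm T}P_kW+F. \tag{1}$$

*Definition 2.1:* The matrix $W$ is *semistable* if every eigenvalue other than $1$ has modulus less than $1$, and $1$, if it is an eigenvalue, is semisimple. The pair $(W,R)$ is *weakly semiobservable* if $\bigcap_{j=1}^q\mathcal N(RB^j)=\mathcal N(B)$.

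*Definition 2.2:* A sequence $(P_k)_{k\ge0}$ is *admissible* if it is bounded and, for every $k\ge0$, it satisfies (1) and

$$P_k>0,\qquad P_{k+1}\ge P_k,\qquad \mathcal N(B^2)\subseteq\mathcal N(P_{k+1}-P_k).$$

These are the conditions imposed in [1, Thm. 4.1]. We use three immediate facts.

First, by induction, every solution of (1) satisfies

$$P_k=\sum_{t=0}^{k-1}(BW^t)^{\mathrm T}R\,(BW^t)+(W^k)^{\mathrm T}P_0W^k. \tag{2}$$

Second, $B^j=B(I-W)^{j-1}$ is a linear combination of the matrices $BW^t$. Hence, if $(W,R)$ is weakly semiobservable, then

$$RBW^tx=0\ \text{ for all } t\ge0\quad\Longrightarrow\quad Bx=0. \tag{3}$$

This also holds for complex $x$, since the matrices are real.

Third, a semistable $W$ has Jordan form $\operatorname{diag}(I,A)$, where $A$ has spectral radius less than $1$ and either block may be absent. Thus $W^t$ converges geometrically to a real projection $L$, and

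$$WL=LW=L,\qquad \operatorname{range}L=\mathcal N(B)=\mathcal N(B^2). \tag{4}$$

## III. Necessary Conditions for Semistability

*Lemma 3.1:* Let $W$ be semistable and let $(W,R)$ be weakly semiobservable. Then

$$P\triangleq L^{\mathrm T}L+\sum_{t=0}^\infty(BW^t)^{\mathrm T}R\,(BW^t) \tag{5}$$

is positive definite and satisfies $P=W^{\mathrm T}PW+F$. For each $\varepsilon\in[0,1)$, the sequence

$$P_k\triangleq P-\varepsilon\,(W^k)^{\mathrm T}PW^k \tag{6}$$

is admissible, and different values of $\varepsilon$ give different sequences.

*Proof:* The series converges because $BW^t=B(W^t-L)$ decays geometrically. Shifting its index and using $LW=L$ gives $P=W^{\mathrm T}PW+F$. If $x^{\mathrm T}Px=0$, then $Lx=0$ and $RBW^tx=0$ for all $t$. By (3), $Wx=x$, so $x=Lx=0$. Hence $P>0$.

The fixed point equation shows that (6) solves (1) and that

$$P_{k+1}-P_k=\varepsilon\,(BW^k)^{\mathrm T}R\,(BW^k).$$

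This matrix is nonnegative definite and vanishes on $\mathcal N(B)=\mathcal N(B^2)$. Consequently $0<(1-\varepsilon)P=P_0\le P_k\le P$. Finally, $P_0$ determines $\varepsilon$. ■

## IV. Necessary and Sufficient Conditions for Semistability

*Lemma 4.1:* Let $(W,R)$ be weakly semiobservable. If (1) has a bounded solution $(P_k)_{k\ge0}$ with $P_0\ge0$, then $W$ is semistable.

*Proof:* Suppose that $W$ is not semistable. Then there are $x\in\mathbb C^q$ and $\lambda\in\mathbb C$ such that

$$y\triangleq Bx\ne0,\qquad Wy=\lambda y,\qquad|\lambda|\ge1.$$

Indeed, if $W$ has an eigenvalue $\lambda\ne1$ with $|\lambda|\ge1$, take $x$ to be an eigenvector for it. Otherwise $1$ is not semisimple, and we take $\lambda=1$ and $x\in\mathcal N(B^2)\setminus\mathcal N(B)$.

Now $BW^tx=\lambda^ty$, so (2) gives

$$x^*P_kx\ \ge\ \sum_{t=0}^{k-1}|\lambda|^{2t}\,y^*Ry\ \ge\ k\,y^*Ry.$$

Boundedness forces $Ry=0$. Then $RBW^tx=\lambda^tRy=0$ for all $t$, and (3) gives $y=0$, a contradiction. ■

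We can now state the main result. Hui's criterion is the equivalence of *i*) and *ii*).

*Theorem 4.1:* For $W\in\mathbb R^{q\times q}$, the following are equivalent.

*i)* $W$ is semistable.

*ii)* For every $R\ge0$ with $(W,R)$ weakly semiobservable, an admissible sequence exists.

*iii)* For some $R\ge0$ with $(W,R)$ weakly semiobservable, (1) has a bounded nonnegative-definite solution.

In this case, every such $R$ has infinitely many admissible sequences. Furthermore, suppose that an admissible sequence also satisfies (1) at $k=-1$ for some $P_{-1}\ge0$. Then

$$P_k=\sum_{t=0}^{k}(W^t)^{\mathrm T}FW^t+(W^{k+1})^{\mathrm T}P_{-1}W^{k+1},\qquad k\ge0, \tag{7}$$

and $P_{-1}\ge0$ can be chosen so that

$$\mathcal N(B^2)\subseteq\mathcal N(W^{\mathrm T}P_{-1}W-P_{-1}). \tag{8}$$

*Proof:* Lemma 3.1 gives *i*) ⇒ *ii*) and nonuniqueness. The pair $(W,I)$ is always weakly semiobservable, so *ii*) ⇒ *iii*). Lemma 4.1 gives *iii*) ⇒ *i*). Formula (7) is (2) started one step earlier.

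For (8), let $X$ be the given $P_{-1}$ and put $M\triangleq I-L$. We delete the cross terms of $X$, that is, we set

$$X'\triangleq L^{\mathrm T}XL+M^{\mathrm T}XM\ge0.$$

By admissibility and (4), $0=(P_1-P_0)L=W^{\mathrm T}P_0L-P_0L$. Iterating and passing to the limit gives $L^{\mathrm T}P_0L=P_0L$. Therefore

$$0=M^{\mathrm T}P_0L=M^{\mathrm T}W^{\mathrm T}XL=W^{\mathrm T}(M^{\mathrm T}XL)W.$$

Since $X-X'=M^{\mathrm T}XL+L^{\mathrm T}XM$, it follows that $W^{\mathrm T}X'W=W^{\mathrm T}XW$. Thus $X'$ may replace $X$ as $P_{-1}$. Finally, $(W^{\mathrm T}X'W-X')L=(W^{\mathrm T}-I)L^{\mathrm T}XL=0$, which is (8). ■

*Remark 4.1:* The hypothesis at $k=-1$ is not written in [1, Thm. 4.1], although the construction there starts at that index. It is exactly the case $k=0$ of (7), so it is necessary. It is also not automatic. For $q=1$, $W=0$, and $R=1$, the sequence $\frac12,1,1,\dots$ is admissible, whereas (7) forces $P_0=1$. If one instead imposes all of Definition 2.2 from $k=-1$, then Lemma 3.1 still applies after a shift of index, and (8) is simply the null space condition at $k=-1$.

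*Remark 4.2:* Starting from the fixed point also avoids a gap. The sequence used in [1] begins with $P_0=F+L^{\mathrm T}L$, which need not be definite. For example, take $W=\operatorname{diag}(\frac12,-\frac12)$ and let $R$ be the all-ones matrix. The pair is weakly semiobservable, but $L=0$ and $F$ has rank one.

## V. Consequences for the OFTDLA Problem

Fix a semistable $W$, a weakly semiobservable pair $(W,R)$, and a horizon $N\ge0$. Let $x(0)$ be random with $\mathbb E[x(0)x(0)^{\mathrm T}]=V$. The averaging cost is

$$J_N\triangleq\mathbb E\sum_{t=0}^N\big(x(t)-Lx(0)\big)^{\mathrm T}R\,\big(x(t)-Lx(0)\big).$$

Let $B^\#$ be the group inverse of $B$, which is $\operatorname{diag}(0,(I-A)^{-1})$ in the Jordan basis. Since $BB^\#=I-L$, we have $x(t)-Lx(0)=BW^tB^\#x(0)$. Hence

$$J_N=\operatorname{tr}\,(B^\#)^{\mathrm T}G_NB^\#V,\qquad G_N\triangleq\sum_{t=0}^N(W^t)^{\mathrm T}FW^t. \tag{9}$$

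Following [1, Sec. V], call a solution $(S_k)_{k\ge-1}$ of (1) *feasible* if $S_{-1}\ge0$, $S_k>0$ for $k\ge0$, and $\mathcal N(W^{\mathrm T}S_{-1}W-S_{-1})=\mathcal N(B^2)$.

*Proposition 5.1:* Under these assumptions, for every $U\ge0$ the infimum of $\operatorname{tr}S_NU$ over feasible sequences is $\operatorname{tr}G_NU$. A feasible sequence attains it if and only if $S_{-1}W^{N+1}U=0$. In particular:

*i)* The infimum of $\operatorname{tr}\,(B^\#)^{\mathrm T}S_NB^\#V$ is $J_N$.

*ii)* If $V>0$ and a feasible $(Z_k)$ minimizes $\operatorname{tr}Z_NV$, then $\operatorname{tr}\,(B^\#)^{\mathrm T}Z_NB^\#V=J_N$.

*Proof:* By (2), started at $k=-1$,

$$\operatorname{tr}S_NU=\operatorname{tr}G_NU+\big\|S_{-1}^{1/2}W^{N+1}U^{1/2}\big\|^2,$$

where the norm is the Frobenius norm. It remains to find feasible sequences with $S_{-1}$ arbitrarily small.

Let $X>0$ be the matrix (5) for the weight $I$, and take $S_{-1}=\delta X$ with $\delta>0$. Then $W^{\mathrm T}S_{-1}W-S_{-1}=-\delta B^{\mathrm T}B$ has null space $\mathcal N(B)=\mathcal N(B^2)$. If $x^{\mathrm T}S_kx=0$, then $W^{k+1}x=0$ and $RBW^tx=0$ for $t\le k$, hence for all $t$. By (3), $Wx=x$, so $x=W^{k+1}x=0$. The sequence is therefore feasible, and we let $\delta\to0$.

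For *i*), take $U=B^\#V(B^\#)^{\mathrm T}$ and use (9). In *ii*), $Z_{-1}W^{N+1}=0$, so $Z_N=G_N$. ■

*Remark 5.1:* Parts *i*) and *ii*) are the value identities of [1, Thms. 5.1 and 5.2], with two corrections. The first is that the horizons must agree, whereas [1] pairs $S_q$ with a cost that stops at $q-1$.

The second is that *ii*) can fail for singular $V$. Take $W=\operatorname{diag}(1,\frac12,-\frac12)$, $R=I$, $N=3$, and $V=vv^{\mathrm T}$ with $v=(0,1,-1)^{\mathrm T}$. Let $e=(1,0,0)^{\mathrm T}$, $c=(0,1,1)^{\mathrm T}$, and $d=(0,1,3)^{\mathrm T}$. The matrices $S_{-1}=ee^{\mathrm T}+dd^{\mathrm T}$ and $Z_{-1}=ee^{\mathrm T}+cc^{\mathrm T}$ generate feasible minimizers of the problems in *i*) and *ii*), respectively. However, $\operatorname{tr}\,(B^\#)^{\mathrm T}Z_3B^\#V=J_3+\frac1{144}$.

Note also that if $V>0$ and $1$ is an eigenvalue of $W$, then $G_N$ is singular, so the infimum in *ii*) is not attained.

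## VI. Concluding Remarks

The recursive Lyapunov criterion follows from the explicit family (6) and the estimate $x^*P_kx\ge k\,y^*Ry$. The proof shows that definiteness, monotonicity, and the null space condition can always be arranged, but are not needed to certify semistability. Section V concerns a fixed matrix $W$, and we make no claim about the convexity of the problem of optimizing $W$ over a graph.
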